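# The Price of Dilution in Collective Outlier Detection and Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods often preserve their validity by learning from a *diluted* sample, in which test points are mixed with known inliers. This paper determines how much dilution can cost. Consider i.i.d. sampling and any dominated family of alternatives to the hypothesis that the test law $Q$ equals the inlier law $P$. If $n$ test points suffice for error probability $\delta$, then $O((n+\log(1/\delta))/\theta^2)$ points from $(1-\theta)P+\theta Q$, with a comparable number of additional inliers, suffice for error $O(\delta)$. The constants do not depend on the dimension or on the family. For small $\theta$ and $\delta$, with $\log(1/\delta)=o(n)$ and plentiful inliers, the worst-case factor is asymptotically $8/\theta^2$. The bound extends to certifying an outlier proportion bounded away from one and, for detection, to unknown proportions and contaminated reference data. Consequently, at fixed error levels, conformal detection with scores that never see which points are test points is minimax optimal up to a constant over every dominated family. The main tool is a comparison theorem for mixtures of Poisson processes. The results concern sample size only: the tests cannot always be computed efficiently unless learning parity with noise is easy.

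## 1 Introduction

### 1.1 Background and Motivation

Collective outlier detection asks whether a test sample contains outliers, and how many, even if none can be singled out. Dilution enters this problem twice. Outliers arrive mixed with inliers, and the analyst may then add more inliers on purpose. The ACODE method of Magnani, Sesia and Solari (2023) selects its classifier and its rank test from the unordered union of the calibration and test samples, which keeps the inliers exchangeable. Their experiments suggest that little power is lost. Is that true for every problem, or are there anomalies that dilution hides?

If the outlier distribution is known, a Hellinger calculation shows that dilution to a fraction $\theta$ multiplies the sample size by at most $O(\theta^{-2})$. If it must be learned, the answer is much less clear. Suppose the outliers lie on an unknown hyperplane. The natural test checks for a linear dependence, and a single inlier can defeat it. A random subsample of size $n$ is clean with probability only $\theta^n$, and in general clean observations cannot be simulated from diluted ones (Section 3.2).

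We show that the factor $\theta^{-2}$ nevertheless holds for every dominated family.

### 1.2 Contributions and Outline

The results below assume i.i.d. sampling. Those about tests also assume a common dominating measure.

1. We bound the price of dilution for all detection and enumeration problems, at all error levels (Theorem 1). For detection, the leading constant is sharp as $\theta$ and the error level tend to zero (Proposition 1).
2. We prove that a Hellinger comparison between the mean intensities of two Poisson sampling schemes extends to all mixtures (Theorem 2). This gives a dilution inequality whose constant is exact for every $\theta$ (Theorem 3).
3. For detection, we show that the outlier proportion need not be known and that the reference sample may be contaminated (Theorem 4). The latter is one of the directions left open by Magnani et al.
4. We show that scores learned from the pooled sample detect outliers as well as any test, at fixed error levels and up to a constant factor in sample size (Theorem 5).

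Section 2 states the results, Section 3 examines three examples, and Section 4 discusses limitations. The proofs are in Appendix A1.

### 1.3 Related Work

Learning from the pooled sample comes from Marandon et al. (2024) and Liang, Sesia and Sun (2024), who build on the conformal $p$-values of Bates et al. (2023). Marandon et al. show that pooling leaves the optimal *population* score unchanged up to a monotone map, and they bound the power of particular learners. Similar population identities underlie learning under mutual contamination (Scott, Blanchard and Handy, 2013; Metodiev, Nachman and Thaler, 2017). Such identities do not give the number of observations needed. Bashari, Sesia and Romano (2025) study conformal validity with contaminated reference data, and Song, Jin and Candès (2026) obtain simultaneous bounds for a given score.

Dependence on the mixing proportion has been studied for specified alternatives (Donoho and Jin, 2004; Cai and Wu, 2014), for kernel classes (Gerber, Jiang, Polyanskiy and Sun, 2023), and for discrete distributions in other noise models (Aliakbarpour, Kumar and Rubinfeld, 2019; Black and Ye, 2025). Gerber, Han and Polyanskiy (2023) prove minimax optimality, or near optimality, of classifier tests for discrete, smooth and Gaussian classes, using labeled training samples. We know of no earlier bound on the price of dilution for arbitrary composite hypotheses.

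Our comparison argument replaces observations one at a time, as in the tensorization of the "less noisy" order (Körner and Marton, 1977; Polyanskiy and Wu, 2017). That theory concerns Kullback–Leibler divergence, which can be large because of rare events and then does not provide a test. The new step is to replace *infinitesimal Poisson pieces*, which makes the argument work for the Hellinger affinity between two mixtures. Related infinitesimal identities appear in Jacod and Shiryaev (2003) and Guo, Shamai and Verdú (2008). The auxiliary step that turns a test into a score is an averaged form of the hybrid argument of Yao (1982), used for learning by Kothari and Livni (2018).

## 2 Methodology

### 2.1 Setup and Problem Statement

We observe $m$ i.i.d. reference points from $P$ and, independently, $n\ge1$ i.i.d. test points from $Q$, on a measurable space $\mathcal Z$. A *problem* is a pair $(\mathcal H_0,\mathcal H_1)$ of sets of pairs $(P,Q)$. It is *dominated* if all these distributions have densities with respect to one $\sigma$-finite measure. This always holds when $\mathcal Z$ is countable. Sample sizes $(m,n)$ *solve the problem with error* $\delta$ if some test has type-I error at most $\delta$ throughout $\mathcal H_0$ and type-II error at most $\delta$ throughout $\mathcal H_1$.

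The problem has *floor* $\pi\in(0,1]$ if
$$Q\ge \pi P\qquad\text{for every }(P,Q)\in\mathcal H_0 .$$
The case $\pi=1$ is **detection**, since the null then says $Q=P$. The case $\pi<1$ covers **enumeration**. The inequality says that $Q=\pi P+(1-\pi)R$ for some outlier law $R$, so rejecting it certifies an outlier proportion above $1-\pi$. No structure is imposed on $\mathcal H_1$.

For $\theta\in[0,1]$, write
$$Q_\theta=(1-\theta)P+\theta Q .$$
The *diluted problem* replaces each pair $(P,Q)$ by $(P,Q_\theta)$. Note that $Q\ge\pi P$ is equivalent to $Q_\theta\ge(1-\theta(1-\pi))P$ when $\theta>0$. Thus the diluted enumeration problem is to certify a proportion above $\theta(1-\pi)$.

### 2.2 The Price of Dilution

Define
$$\kappa=\kappa(\theta,\pi)=\frac{\big(\sqrt{1-\theta+\theta\pi}+\sqrt{1-\theta}\big)^2}{\pi\theta^2}\le\frac{4}{\pi\theta^2}.$$
For $\delta\in(0,1)$, put $\ell=\log(1/\delta)$ and $\langle x\rangle=\lceil(\sqrt x+\sqrt{2\ell})^2\rceil$. This slight inflation of $x$ accounts for passing between fixed and Poisson sample sizes.

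**Theorem 1.** *Suppose that $(m,n)$ solve a dominated problem with floor $\pi$ with error $\delta$. Then, for every $\theta\in(0,1]$ and $\varepsilon>0$, the diluted problem is solved with error $10\delta$ by*
$$M=\big\langle 2\langle m\rangle+2(1+\varepsilon^{-1})\kappa\langle n\rangle\big\rangle,\qquad N=\big\langle 2(1+\varepsilon)\kappa\langle n\rangle\big\rangle .$$

Taking $\varepsilon=1$ gives, for a universal constant $C$,
$$N\le C\,\frac{n+\ell}{\pi\theta^2},\qquad M\le C\Big(m+\frac{n+\ell}{\pi\theta^2}\Big).$$
If $n\to\infty$ and $\ell=o(n)$, then $N=(2+2\varepsilon+o(1))\kappa n$. For detection, $2\kappa\sim8/\theta^2$ as $\theta\to0$, and Section 3.1 shows that this constant is optimal. The additive term $\ell$ is needed, because a diluted sample may contain no draw from $Q$.

The theorem has two readings. If $Q$ is the outlier law, any family that can be recognized from pure samples can be recognized at proportion $\theta$. If $Q$ is the law of the whole test sample and $\theta=1/2$, masking the test points among as many inliers costs only a constant factor. This holds for detection and for certifying any outlier proportion up to one half.

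### 2.3 A Comparison Theorem for Poisson Mixtures

For finite measures, let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures, let $\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ be the affinity. A smaller affinity means easier testing.

Let $\Theta_0,\Theta_1$ be parameter sets. A *scheme* $a$ assigns a finite measure $a_\vartheta$ to each parameter $\vartheta$. Throughout, priors are finitely supported. For a prior $w$, put $a_w=\sum_\vartheta w(\vartheta)a_\vartheta$. Let $\Pi_w(a)$ be the law of a Poisson process with intensity $a_\vartheta$, where $\vartheta\sim w$ is drawn once. Different schemes may live on different spaces.

**Theorem 2.** *Let $a$ and $b$ be schemes such that, for all priors $w_0$ on $\Theta_0$ and $w_1$ on $\Theta_1$,*
$$H^2(a_{w_0},a_{w_1})\le H^2(b_{w_0},b_{w_1}).\tag{1}$$
*Then, for all such priors,*
$$\rho\big(\Pi_{w_0}(b),\Pi_{w_1}(b)\big)\le\rho\big(\Pi_{w_0}(a),\Pi_{w_1}(a)\big).\tag{2}$$

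Condition (1) involves only mean intensities. The conclusion compares whole mixtures, including all the dependence that an unknown parameter creates among the observations. For point priors, the two statements are equivalent, since the affinity then equals $e^{-H^2/2}$.

Poisson sampling is essential here. If $Q$ is singular to $P$, one clean observation has affinity zero, and no finite diluted sample can match it. An infinitesimal amount of clean sampling can be matched.

We apply the theorem on two disjoint copies of $\mathcal Z$, one for each sample.

**Theorem 3.** *Consider any problem with floor $\pi$, any $\theta\in(0,1]$ and any $\varepsilon>0$. Inequality (2) holds for the schemes $a=(mP,nQ)$ and $b=(MP,NQ_\theta)$ whenever*
$$M\ge m+(1+\varepsilon^{-1})\kappa n,\qquad N\ge(1+\varepsilon)\kappa n .$$
*If all pairs in the problem have the same $P$, then $M=0$ and $N\ge\kappa n$ suffice.*

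### 2.4 Unknown Proportions and Contaminated Reference Data

The test in Theorem 1 depends on $\theta$. This is natural when the analyst chooses the dilution, but not when $\theta$ is the unknown proportion of outliers. For detection, a lower bound on the proportion is enough.

**Theorem 4.** *Assume the hypotheses of Theorem 1 with $\pi=1$.*

*(a) With $\theta,M,N$ as in Theorem 1, there is one test, using $M+N$ reference points and $N$ test points, with type-I error at most $320\delta$ on $\mathcal H_0$. Its type-II error is at most $20\delta$ at $(P,Q_v)$, for all $(P,Q)\in\mathcal H_1$ and all $v\in[\theta,1]$.*

*(b) Let $0\le u_0<v_0\le1$. There is one test, using at most $C(m+n+\ell)/(v_0-u_0)^2$ points from each sample, with type-I error at most $2560\delta$ on $\mathcal H_0$. Its type-II error is at most $20\delta$ when the reference law is $Q_u$ and the test law is $Q_v$, for all $(P,Q)\in\mathcal H_1$, $u\in[0,u_0]$ and $v\in[v_0,1]$. The constant $C$ is universal.*

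Part (b) requires no clean inliers, only a known gap between the two contamination levels.

### 2.5 Conformity Scores from the Pooled Sample

Take $N$ calibration points and $N$ test points. Call a scoring rule *label-blind* if it sees only independent training inliers and a list of the $2N$ points in uniformly random order. This is the information available to the classifiers of Magnani et al.

For a set $K$ of test points, use the following local test. Pool the scores of $K$ with the calibration scores, and compute the fraction of subsets of size $|K|$ whose sum is at least that of $K$. Reject if this fraction is at most $\alpha$. This is a linear rank test whose weights are the pooled order statistics.

Label-blind scores keep the inliers exchangeable. These local tests are therefore valid for every $P$ and for arbitrary independent outliers. Closed testing turns them into simultaneous lower bounds on the numbers of outliers (Goeman and Solari, 2011). The bound for the whole test sample is positive exactly when the global test rejects.

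**Theorem 5.** *For $\alpha,\beta\in(0,1)$, there is a constant $C=C(\alpha,\beta)$ with the following property. Let $\mathcal H_1$ be any dominated family, and let $\mathcal H_0=\{(P,P):(P,Q)\in\mathcal H_1\text{ for some }Q\}$. Suppose that $(n,n)$ solve this problem with error $1/3$. Then, for every $N\ge Cn$, there is a label-blind rule using at most $Cn$ training inliers for which the global test has power at least $1-\beta$ throughout $\mathcal H_1$.*

The competing test may use the labels of all its observations in any way. The rule in the theorem depends on the family $\mathcal H_1$, but not on its unknown member.

## 3 Analytical Demonstrations

### 3.1 Small Holes Are the Worst Case

Dilution is most harmful when the outliers avoid a small region that the inliers visit. Put
$$c(\theta)=\max_{0\le t\le1}\{1-t\theta-(1-\theta)^t\}.$$

**Proposition 1.** *Let $\theta\in(0,1)$.*

*(a) For every $\pi$, the constant $\kappa(\theta,\pi)$ in Theorem 3 cannot be reduced, even if $P$ is known.*

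*(b) On $\{0,1\}$, let $P(1)=\gamma$ and $Q(1)=0$, and test $(P,P)$ against $(P,Q)$. Then $n$ test points achieve error $\delta_n=(1-\gamma)^n$. If $N_n$ diluted points achieve error $O(\delta_n)$, then*
$$\liminf_{\gamma\to0}\ \liminf_{n\to\infty}\frac{N_n}{n}\ge\frac1{c(\theta)}.$$

In this iterated limit $\ell/n\to0$, so Theorem 1 applies with its leading constant. The worst-case factor for detection at small error levels thus lies between $1/c(\theta)$ and $2\kappa(\theta,1)$. Both are asymptotic to $8/\theta^2$ as $\theta\to0$. At $\theta=1/2$, they are approximately $23.24$ and $23.31$.

### 3.2 Dilution Cannot Be Undone

Theorem 1 is not a data-processing statement. Let $P$ be uniform on $[K]\times\{0,1\}$, and let $Q$ be uniform on $\{(i,\omega_i):i\in[K]\}$ for a uniformly random bit string $\omega$. A draw from $Q_{1/2}$ reports $\omega_i$ correctly with probability $3/4$. Among $N$ draws, no index repeats, except with probability at most $N^2/K$. In that case, any proposed pair $(i,x)$ has $x=\omega_i$ with posterior probability at most $3/4$. When $K\gg N^2$, one cannot produce even a single approximate draw from $Q$.

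### 3.3 A Hidden Parity

Let $P$ be uniform on $\mathbb F_2^{d+1}$. Let $Q$ be the law of $(x,x\cdot s)$, with $x$ uniform and $s\in\mathbb F_2^d$ unknown. Gaussian elimination solves the detection problem with $d+\lceil\log_2(1/\delta)\rceil$ points, since a system with random right-hand side is then solvable with probability at most $\delta$. Theorem 1 shows that $O(d+\ell)$ points from $Q_{1/2}$ suffice too.

The latter task is the decision version of learning parity with noise rate $1/4$, for which no polynomial-time algorithm is known (see Blum, Kalai and Wasserman, 2003). A version of Theorem 1 that preserved polynomial running time would provide one.

## 4 Discussion

In terms of sample size, the masking used by conformal methods is safe: no dominated family of outliers can make balanced pooling cost more than a constant factor for detection. Section 3.3 indicates that the real price may be computational.

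Several restrictions remain. The tests come from a minimax theorem and are not explicit. The power statements, and the enumeration nulls in Theorem 1, use the i.i.d. mixture model rather than a separate distribution for each outlier. Theorem 5 concerns detection at fixed error levels. We do not claim that closed testing with one-dimensional scores attains the enumeration guarantee of Theorem 1. Finally, for fixed $\theta$, the exact worst-case factor between $1/c(\theta)$ and $2\kappa(\theta,1)$ remains open.

## A1 Proofs

### A1.1 Theorem 2

Fix $w_0,w_1$. Let $B$ bound the total masses of $a_\vartheta$ and $b_\vartheta$ on their finite supports. Write $|\mu|$ for total mass.

*Step 1: one small piece.* Let $v_0,v_1$ be any priors on these supports. We claim that, for $h\in(0,1]$,
$$\rho\big(\Pi_{v_0}(ha),\Pi_{v_1}(ha)\big)=1-\tfrac h2H^2(a_{v_0},a_{v_1})+O(h^2),\tag{A1}$$
with a remainder constant depending only on $B$. Split the affinity according to the number of points.

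The empty configuration contributes
$$\Big(\mathbb E_{v_0}e^{-h|a_\vartheta|}\ \mathbb E_{v_1}e^{-h|a_\vartheta|}\Big)^{1/2}=1-\tfrac h2\big(|a_{v_0}|+|a_{v_1}|\big)+O(h^2).$$
On one-point configurations, $\Pi_v(ha)$ is the measure $h\,\mathbb E_v[e^{-h|a_\vartheta|}a_\vartheta]$, which lies between $e^{-hB}ha_v$ and $ha_v$. These configurations contribute $h\int\sqrt{da_{v_0}\,da_{v_1}}+O(h^2)$. Two or more points have probability at most $(hB)^2/2$ under either law, so they contribute at most that much, by Cauchy–Schwarz. Adding the three terms proves (A1). The same expansion holds for $b$.

*Step 2: conditioning.* Suppose that $X$ and $Y$ are independent given $\vartheta$. Let $f_i$ be the density of $X$ under the prior $w_i$, and let $v_i(x)$ be the posterior. Let $\Lambda_v$ be the law of $Y$ when $\vartheta\sim v$. The joint law under $w_i$ is $f_i(x)\,dx\,\Lambda_{v_i(x)}(dy)$. Hence the affinity of the two joint laws is
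$$\int\sqrt{f_0(x)f_1(x)}\ \rho\big(\Lambda_{v_0(x)},\Lambda_{v_1(x)}\big)\,dx.\tag{A2}$$

*Step 3: replacing the pieces.* Let $h=1/J$. For $0\le j\le J$, observe $j$ Poisson processes with intensity $hb_\vartheta$ and $J-j$ with intensity $ha_\vartheta$, all independent given $\vartheta$. Let $\rho_j$ be the affinity between the resulting mixtures.

Given the superposition of $J$ identically distributed Poisson processes, the allocation of its points is uniform and does not depend on $\vartheta$. Thus $\rho_0$ and $\rho_J$ are the right and left sides of (2), respectively.

Experiments $j$ and $j+1$ share $J-1$ pieces. Apply (A2) with these pieces as $X$ and the remaining piece as $Y$. By (A1), and by (1) applied to the posteriors, the inner affinity for $b$ exceeds that for $a$ by at most $O(h^2)$, uniformly in $x$. Since $\int\sqrt{f_0f_1}\le1$, we get $\rho_{j+1}\le\rho_j+O(h^2)$. Therefore $\rho_J\le\rho_0+O(1/J)$. Letting $J\to\infty$ completes the proof. ∎

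### A1.2 Theorem 3

Given two priors, let $p_i,q_i$ be the densities of the prior means of $P,Q$ under $w_i$, with respect to a common measure. The floor condition is preserved by averaging, so $q_0\ge\pi p_0$. Put $g_i=(1-\theta)p_i+\theta q_i$ and
$$d=|\sqrt{p_0}-\sqrt{p_1}|,\qquad e=|\sqrt{g_0}-\sqrt{g_1}|.$$
We claim that, pointwise,
$$|\sqrt{q_0}-\sqrt{q_1}|\le\sqrt\kappa\,(d+e).\tag{A3}$$

Let $g=(1-\theta)p_0+\theta q_1$. Because $t\mapsto\sqrt{t^2+c}$ is 1-Lipschitz for $c\ge0$, we have $|\sqrt g-\sqrt{g_1}|\le d$. Using $p_0\le q_0/\pi$ and $\theta\sqrt\kappa\ge\sqrt\theta$,
$$\sqrt{g_0}+\sqrt g\le\frac{\sqrt{1-\theta+\theta\pi}+\sqrt{1-\theta}}{\sqrt\pi}\sqrt{q_0}+\sqrt{\theta q_1}\le\theta\sqrt\kappa\,(\sqrt{q_0}+\sqrt{q_1}).$$
Now factor both sides of $\theta|q_0-q_1|=|g_0-g|$ as differences of squares. This gives
$$|\sqrt{q_0}-\sqrt{q_1}|\le\sqrt\kappa\,|\sqrt{g_0}-\sqrt g|\le\sqrt\kappa\,(d+e),$$
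the case $q_0=q_1=0$ being trivial. This proves (A3).

Since $(d+e)^2\le(1+\varepsilon^{-1})d^2+(1+\varepsilon)e^2$,
$$md^2+n(\sqrt{q_0}-\sqrt{q_1})^2\le Md^2+Ne^2 .$$
Integration gives (1), and Theorem 2 applies. If $P$ is common to all pairs, then $d=0$, and $N\ge\kappa n$ suffices. ∎

### A1.3 Theorem 1

We use the following minimax theorem (Kraft, 1955; Le Cam, 1986, Chapter 16). For two dominated families, the smallest sum of the worst-case type-I and type-II errors equals the supremum of $\int\min(f_0,f_1)$ over finite mixtures $f_0,f_1$ from the respective families. In particular, it is at most the supremum of their affinities.

We also use two Poisson tail bounds. If $\lambda'\ge(\sqrt\lambda+\sqrt{2\ell})^2$, then
$$\max\big\{\mathbb P[\mathrm{Poi}(\lambda')<\lambda],\ \mathbb P[\mathrm{Poi}(\lambda)>\lambda']\big\}\le e^{-(\lambda'-\lambda)^2/(2\lambda')}\le\delta.\tag{A4}$$

Observe Poisson samples with means $\langle m\rangle$ and $\langle n\rangle$. Accept if either is too small, and otherwise apply the given test to random subsamples of sizes $m$ and $n$. By (A4), this test $\phi$ has errors at most $\delta$ and $3\delta$. For any two mixtures, Cauchy–Schwarz gives
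$$\int\sqrt{f_0f_1}=\int\phi\sqrt{f_0f_1}+\int(1-\phi)\sqrt{f_0f_1}\le(1+\sqrt3)\sqrt\delta .$$

By Theorem 3, the same bound holds for all priors in the diluted Poisson experiment with means
$$M_1=\langle m\rangle+(1+\varepsilon^{-1})\kappa\langle n\rangle,\qquad N_1=(1+\varepsilon)\kappa\langle n\rangle .$$
Take two conditionally independent copies of this experiment. The bound applies to all posteriors as well, so (A2) shows that the affinity is at most $(1+\sqrt3)^2\delta<7.5\delta$. Two copies are equivalent to one experiment with means $2M_1$ and $2N_1$.

The laws of these processes form dominated families. The minimax theorem therefore provides a test with both errors at most $7.5\delta$. To run it on fixed samples of sizes $\langle2M_1\rangle$ and $\langle2N_1\rangle$, draw the Poisson counts and accept if too few observations are available. By (A4), this adds at most $2\delta$ to the type-II error. ∎

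### A1.4 Theorem 4

*A maximal inequality.* Let $f\ge0$ be a function on a discrete cube with the uniform measure. Let $T_rf$ be its average when each bit is kept with probability $r$ and is otherwise resampled. Then
$$\Big\|\sup_{0\le r\le1}T_rf\Big\|_2\le2\|f\|_2.\tag{A5}$$
This is a standard consequence of Doob's inequality, in the manner of Rota (1962). Give the bits independent uniform arrival times. For fixed arrival times, the conditional expectation of $f$ given the bits that have arrived by time $r$ is a martingale in $r$. Its average over the arrival times is $T_rf$. Doob's and Jensen's inequalities give (A5).

*Part (a).* Let $\psi$ be the test of Theorem 1, and put $\eta=10\delta$. Pair each test point $Y_i$ with an extra reference point $X_i'$. Let $\Psi(t)$ be the average value of $\psi$ when, independently for each $i$, its $i$th test slot receives $Y_i$ with probability $t$ and $X_i'$ otherwise. Reject if $\sup_{0\le t\le1}\Psi(t)>1/2$.

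Under $(P,Q_v)$, the choice $t=\theta/v$ fills the slots with i.i.d. draws from $Q_\theta$. Thus $\mathbb E[1-\Psi(t)]\le\eta$, and the type-II error is at most $2\eta$.

Under the null, condition on the first $M$ reference points and on the unordered pairs. The test $\psi$ becomes a function $f$ of which member of each pair is used, and $\mathbb E\|f\|_2^2\le\eta$. The vertex $\omega$ that selects all the $X_i'$ is uniform on the cube. For $t\le1/2$ we have $\Psi(t)=T_{1-2t}f(\omega)$. For $t\ge1/2$ we have $\Psi(t)=T_{2t-1}f(\bar\omega)$, where $\bar\omega$ is the opposite vertex. By (A5) and Markov's inequality, each range contributes at most $16\eta$ to the type-I error.

*Part (b).* We first treat the known proportions $u_0,v_0$. Under a null prior, all the mean densities equal one density $p_0$. Let $p,q$ be the mean densities under an alternative prior, and put
$$\tilde p=(1-u_0)p+u_0q,\qquad\tilde q=(1-v_0)p+v_0q,\qquad\Delta=v_0-u_0 .$$
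Set $d=|\sqrt{p_0}-\sqrt{\tilde p}|$ and $e=|\sqrt{p_0}-\sqrt{\tilde q}|$. We have $|\tilde p-\tilde q|=\Delta|p-q|$ and $\sqrt{\tilde p}+\sqrt{\tilde q}\le2(\sqrt p+\sqrt q)$. Hence
$$|\sqrt p-\sqrt q|\le2(d+e)/\Delta .$$
Since $\sqrt{\tilde p}$ lies between $\sqrt p$ and $\sqrt q$, both $|\sqrt{p_0}-\sqrt p|$ and $|\sqrt{p_0}-\sqrt q|$ are at most $3(d+e)/\Delta$.

So (1) holds for $a=(mP,nQ)$ and $b=(LQ_{u_0},LQ_{v_0})$ with $L=18(m+n)/\Delta^2$. The proof of Theorem 1 now gives a test $\psi$ with errors at most $\eta=10\delta$, using $\langle36(\langle m\rangle+\langle n\rangle)/\Delta^2\rangle$ points from each sample.

For unknown $u,v$, give every slot of $\psi$ its own pair, consisting of one reference point and one test point. Select the test point with probability $t_1$ in the reference slots and $t_2$ in the test slots. Reject if the average value of $\psi$ exceeds $1/2$ for some $(t_1,t_2)\in[0,1]^2$.

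Both $Q_{u_0}$ and $Q_{v_0}$ are mixtures of $Q_u$ and $Q_v$, so the type-II error is again at most $2\eta$. Under the null, split the parameter square into four quadrants. Applying (A5) successively to the two groups of bits bounds the $L^2$ norm of the supremum on each quadrant by $4\|f\|_2$. Each quadrant contributes at most $64\eta$, for a total of $256\eta$. ∎

### A1.5 Theorem 5

We first turn a test into a score. Write $\mu(s)=\int s\,d\mu$.

**Lemma A1.** *Let $f:\mathcal Z^k\to[0,1]$ be measurable, and let $P,U$ be probability measures. From $2k$ independent draws of each, one can construct a bounded function $s$ such that*
$$\mathbb E[(U-P)(s)]=U^k(f)-P^k(f),\qquad\mathbb E[(U-P)(s)^2]\le7,\qquad\mathbb E[\mathrm{Var}_Ps+\mathrm{Var}_Us]\le2k .$$

*Proof.* Extend $f$ multilinearly to signed measures by integration. For each slot $i$, let $\hat P_i,\hat U_i$ be the empirical measures of two fresh draws from $P,U$. Put $\hat\nu_i=(1-t)\hat P_i+t\hat U_i$, and define
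$$s_t(z)=\sum_{i=1}^kf(\hat\nu_1,\dots,\hat\nu_{i-1},\delta_z,\hat\nu_{i+1},\dots,\hat\nu_k),\qquad s=\int_0^1s_t\,dt .$$
With $\nu=(1-t)P+tU$, independence gives $\mathbb E[(U-P)(s_t)]=\frac d{dt}\nu^k(f)$. Integration proves the first assertion.

Fix $t\in(0,1)$ and let $\tau=\min(t,1-t)$. Define
$$\xi_i=\hat\nu_i-\nu,\qquad\zeta_i=(\hat U_i-U)-(\hat P_i-P).$$
These random measures have mean zero and total mass zero, and they are independent across slots. For bounded $g$, we have $\mathrm{Var}_Pg+\mathrm{Var}_Ug\le\tau^{-1}\mathrm{Var}_\nu g$, and
$$\mathbb E\,\xi_i(g)^2\le\tfrac12\nu(g^2),\qquad\mathbb E\,\zeta_i(g)^2\le\tfrac1{2\tau}\nu(g^2).\tag{A6}$$

Let $f=\sum_{I\subseteq[k]}f_I$ be the Hoeffding decomposition under $\nu^k$, so that $\sum_{I\ne\emptyset}\|f_I\|^2\le1/4$. Up to an additive constant,
$$s_t(z)=\sum_i\sum_{I\ni i}f_I\big(\delta_z\text{ in slot }i;\ \xi_j,\ j\in I\setminus\{i\}\big).$$
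For fixed $i$, terms with different $I$ are orthogonal. Apply Cauchy–Schwarz over $i$, and then (A6) in one slot at a time. This gives
$$\mathbb E\,\mathrm{Var}_\nu s_t\le k\sum_{I\neq\emptyset}|I|\,2^{1-|I|}\|f_I\|^2\le k/4 .$$
Since $\int_0^1\tau^{-1/2}dt=2\sqrt2$, Minkowski's inequality gives the third assertion.

Finally, $\frac d{dt}f(\hat\nu_1,\dots,\hat\nu_k)=(U-P)(s_t)+e_t$, where
$$e_t=\sum_I\sum_{i\in I}f_I\big(\zeta_i;\ \xi_j,\ j\in I\setminus\{i\}\big).$$
The inner sums are orthogonal for different $I$. By (A6),
$$\mathbb Ee_t^2\le\tau^{-1}\sum_I|I|^22^{-|I|}\|f_I\|^2\le\frac9{32\tau}.$$
Hence $\int_0^1e_t\,dt$ has $L^2$ norm at most $3/2$. The integral of the derivative has absolute value at most one. So $(U-P)(s)$ has $L^2$ norm at most $5/2$, which proves the second assertion. ∎

*Learning from diluted draws.* Majority voting reduces the error of the given test to $1/40$ at a constant cost. Put $U=(P+Q)/2$. Theorem 1 then provides a test $\psi$, with two samples of size $k=O(n)$, whose rejection probability under $(P,U)$ exceeds that under $(P,P)$ by at least $1/2$.

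Draw a reference sample $x$, and apply Lemma A1 to $f=\psi(x,\cdot)$. Let $S$ be the average of $T=\lceil1800/\beta\rceil$ independent copies of the resulting score. This uses $3kT$ inliers and $j=2kT$ draws from $U$.

The quantity $(U-P)(S)$ has mean at least $1/2$ and variance at most $7/T$. Also, $\mathbb E\,\mathrm{Var}_US\le2k$. By Chebyshev's and Markov's inequalities, with probability at least $1-\beta/8$,
$$(Q-P)(S)=2(U-P)(S)\ge\tfrac12,\qquad\mathrm{Var}_PS+\mathrm{Var}_QS\le2\,\mathrm{Var}_US\le V:=\frac{64k}\beta.\tag{A7}$$

*The label-blind rule.* Divide the randomly ordered pooled list into two halves. Score each half with a function $S$ trained on the first $j$ points of the other half. Then subtract from the scores their mean within the half. This rule is label-blind.

Drawing $j$ balls without replacement from a two-colour urn of size $2N$ differs from drawing with replacement by at most $j/N$ in total variation (Diaconis and Freedman, 1980, Theorem 4). The $j$ training points are therefore within $j/N$ of an i.i.d. sample from $U$. Each of the two functions satisfies (A7) with probability at least $1-\beta/8-j/N$.

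*Power.* Let half $h$ contain $n_h$ test points and $m_h$ calibration points. Both counts are at least $N/4$, except with probability $4/N$. On that event, $w_h=m_hn_h/N\ge3N/16$. Let $D_h$ be the test mean minus the calibration mean of the scores in this half. Let $W_h$ be the sum of squares of these scores about their two group means.

Condition on all labels and on the data used to train the function for this half. Its points are then independent draws from $P$ and $Q$. When (A7) and the count bounds hold,
$$\mathbb ED_h\ge\tfrac12,\qquad\mathrm{Var}\,D_h\le4V/N,\qquad\mathbb EW_h\le NV .$$
Take $N\ge Cn$ with $C$ large. By a union bound, with probability at least $1-\beta$, both halves satisfy
$$w_h\ge3N/16,\qquad D_h\ge1/4,\qquad W_h\le16NV/\beta .$$

The sum of the centred test scores is $G=\sum_hw_hD_h$. On this event,
$$G\ge\frac{3N}{32},\qquad G^2\ge\frac{3N}{16}\sum_hw_hD_h^2 .$$
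The permutation distribution of the sum has mean zero. Its variance is at most half the total sum of squares, which is $\sum_h(W_h+w_hD_h^2)$. Chebyshev's inequality bounds the permutation $p$-value by
$$\frac{\sum_h(W_h+w_hD_h^2)}{2G^2}\le\frac{16NV/\beta}{(3N/32)^2}+\frac8{3N}.$$
Since $V=O(n/\beta)$, this is at most $\alpha$ when $C=C(\alpha,\beta)$ is large enough. ∎

### A1.6 Proposition 1

For (a), take $P(1)=\gamma$ on $\{0,1\}$. Let $Q(1)=\pi\gamma$ under the null and $Q(1)=0$ under the alternative. This problem has floor $\pi$, and the reference sample is uninformative. The squared Hellinger distance between the two test laws is $\pi\gamma+O(\gamma^2)$. After dilution, it is
$$\gamma\big(\sqrt{1-\theta+\theta\pi}-\sqrt{1-\theta}\big)^2+O(\gamma^2).$$
The ratio tends to $\kappa(\theta,\pi)$ as $\gamma\to0$. For point priors, (2) requires $N/n$ to be at least this ratio.

For (b), reject when no test point equals one. The two errors are $(1-\gamma)^n$ and zero. After dilution, the hypotheses are Bernoulli laws with parameters $\gamma$ and $(1-\theta)\gamma$. By Chernoff (1952), the best error from $N$ observations is $\exp\{-N(I_\gamma+o(1))\}$, where
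$$I_\gamma=-\log\min_{0\le t\le1}\Big\{\gamma(1-\theta)^t+(1-\gamma)^{1-t}\big(1-(1-\theta)\gamma\big)^t\Big\}=\gamma\,c(\theta)+O(\gamma^2).$$
Error $O((1-\gamma)^n)$ therefore requires $\liminf_nN_n/n\ge-\log(1-\gamma)/I_\gamma$. This lower bound tends to $1/c(\theta)$ as $\gamma\to0$. ∎
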